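\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Cl}{C^{1,1}_{\mathrm{loc}}}

\begin{document}

\title[Optimal regularization of convex functions]{Optimal regularization of convex functions on complete Riemannian manifolds of nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that on every complete Riemannian manifold of nonpositive curvature, continuous convex functions are uniform limits of convex functions of class $\Cl$, and that this class is optimal in every dimension $n\geq 3$, even for Cartan--Hadamard manifolds. For $n\geq4$ there may be a convex exhaustion function although every $C^2$ convex function is constant. On surfaces, and on finite-dimensional manifolds of negative curvature, locally uniform $C^\infty$ approximation is always possible.
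\end{abstract}

\maketitle

\section{Introduction and main results}

A function on a Riemannian manifold $M$ is \emph{convex} if it is convex along every geodesic. The convex functions that geometry provides, such as distances to totally convex sets, are seldom smooth. One would like to replace them with nearby smooth functions without giving up convexity. This paper determines how much smoothness can be had when $M$ is complete and has sectional curvature $K\leq 0$.

Let us begin with the available methods. Greene and Wu \cite{GW1,GW2} used integral convolution to approximate strongly convex functions by $C^\infty$ ones, and left open the case of functions which are merely convex. Smith \cite{Smith} found counterexamples on flat manifolds. On a \emph{complete} flat manifold, however, uniform $C^\infty$ approximation is always possible: one mollifies on the universal covering and glues as in \cite{A}.

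The second method is the inf-convolution
$$
f_\lambda(x)=\inf_{y\in M}\Big\{f(y)+\frac1{2\lambda}d(x,y)^2\Big\}.
$$
Azagra and Ferrera \cite{AF} proved that $f_\lambda$ is convex and $C^1$ if $f$ is convex and lower semicontinuous on a Cartan--Hadamard manifold. For real-valued $f$ on a complete finite-dimensional manifold with $K\leq0$ they obtained this on bounded sets, for small $\lambda$. Later they observed that $f_\lambda$ is locally $C^{1,1}$ on Cartan--Hadamard manifolds of bounded curvature \cite[Section 2]{AF2}.

The third method, due to Azagra \cite{A} and refined by Azagra and Mudarra \cite{AM}, glues approximations by means of smooth maxima. On a Cartan--Hadamard manifold it gives $C^1$ convex approximations, uniform on the whole manifold, of convex functions which are bounded on bounded sets. Azagra expected that $C^\infty$ approximations should exist as well (see the comment after Corollary 2 in the arXiv version of \cite{A}). For the related problem of smoothing convex sets see Bangert \cite{Bangert} and, in pinched negative curvature, Parkkonen--Paulin \cite{PP} and Benoist--Hulin \cite{BeH}.

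We now describe our results. Let $\Cl$ denote the class of $C^1$ functions whose derivative is locally Lipschitz in charts. After collecting some tools in Section 2, we prove the following in Section 3 (Proposition \ref{moreau} and Theorems \ref{uniform} and \ref{surfaces}).

{\em Let $M$ be a complete Riemannian manifold with $K\leq0$, of finite or infinite dimension, and let $f:M\to\R$ be continuous and convex.
\begin{enumerate}
\item For every $\lambda>0$, $f_\lambda$ is convex and $\Cl$ on all of $M$.
\item For every $\varepsilon>0$ there is a convex $g\in\Cl(M)$ with $f-\varepsilon\leq g\leq f$.
\item If $\dim M<\infty$ and $f$ is bounded below, $g$ can moreover be taken $C^\infty$ on the open set where all sectional curvatures are negative.
\item If $\dim M=2$, then $f$ is a locally uniform limit of $C^\infty$ convex functions on $M$.
\end{enumerate}}

The first two statements come from applying the methods of \cite{AF,A,AM} on the universal covering, and we claim no new idea for them. Our main point is that they are the best possible. In Section 4 we prove the following (Theorems \ref{three} and \ref{four}). An \emph{exhaustion} is a continuous function with compact sublevel sets.

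{\em \begin{enumerate}
\item[(5)] For every $n\geq3$ there is a complete $n$-manifold with $K\leq0$ which has a convex exhaustion $f$, but no $C^2$ convex exhaustion. Approximation of $f$ by $C^2$ convex functions already fails on a bounded sublevel set.
\item[(6)] For every $n\geq 3$ there is a Lipschitz convex function $f$ on an $n$-dimensional Cartan--Hadamard manifold such that $F-f$ is unbounded for every $C^2$ convex function $F$.
\item[(7)] For every $n\geq4$ there is a complete noncompact $n$-manifold with $K\leq0$ which has a convex exhaustion, and on which every $C^2$ convex function is constant.
\end{enumerate}}

All these metrics are $C^\infty$. Thus, for complete manifolds with $K\le 0$, the problem of locally uniform smooth convex approximation has a positive answer in dimension two and a negative one in every higher dimension. Statement (6) disproves the expectation expressed in \cite{A}.

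The examples are variants of the warped products of Bishop and O'Neill \cite{BO}. In each of them, the geometry on one side of a hypersurface forces a second derivative of a convex function to vanish, while the geometry on the other side bounds it from below by a first derivative. A $C^{1,1}$ function can obey both constraints by letting its Hessian jump. Section 5 contains applications to convex bodies.

\section{General tools}

Manifolds are connected, metrics are $C^\infty$, and complete means complete as a metric space. Real-valued convex functions are assumed continuous, which is automatic in finite dimensions. A set is \emph{totally convex} if it contains every geodesic segment whose ends belong to it.

Let $M$ be complete with $K\leq0$, and let $\pi:X\to M=X/\Gamma$ be its universal covering. Convex functions on $M$ correspond to $\Gamma$-invariant convex functions on $X$. We use the following standard facts.

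\begin{enumerate}
\item[(H1)] The map $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from $TX$ onto $X\times X$, and $X$ is a complete CAT(0) space. In particular $d^2$ is smooth and convex on $X\times X$, and each homotopy class of paths in $M$ with fixed ends contains exactly one geodesic \cite[Chapter IX]{Lang}.
\item[(H2)] If $C\subset X$ is nonempty, closed and convex, then $d_C=d(\cdot,C)$ is convex. Each $x\notin C$ has a unique nearest point $Px\in C$, and the angle at $Px$ between $x$ and any other point of $C$ is at least $\pi/2$ \cite[II.2.4, II.2.5]{BH}. Hence the distance to a nonempty closed totally convex subset of $M$ is convex.
\item[(H3)] (Jost, Mayer; see \cite[Section 2.2]{Bacak}.) If $f:X\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and not identically $+\infty$, the infimum defining $f_\lambda(x)$ is attained at a unique point $Jx$, and $J:X\to X$ is $1$-Lipschitz.
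\end{enumerate}

In finite dimensions a function $F\in\Cl$ is convex if and only if $\Hess F\geq0$ almost everywhere. We call it \emph{strongly convex} on an open set $\Omega$ if $\Hess F\geq\mu$ a.e.\ on $\Omega$ for some continuous $\mu:\Omega\to(0,\infty)$. Scalars in such inequalities stand for multiples of the metric.

Throughout, $\psi:\R\to[0,\infty)$ is a fixed $C^\infty$ function with
$$
\psi=0\text{ on }(-\infty,0],\qquad \psi''>0\text{ on }(0,\infty),\qquad \psi'\leq1 .
$$
We also use the smooth maxima of \cite{A}. For $\delta>0$ take an even $C^\infty$ convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\geq\delta$, and set $m_\delta(a,b)=\frac12(a+b+\vartheta(a-b))$. Then $m_\delta$ is smooth and convex, its partial derivatives lie in $[0,1]$, and
$$
\max\{a,b\}\leq m_\delta(a,b)\leq\max\{a,b\}+\delta,
$$
with equality on the left when $|a-b|\geq\delta$. In particular $m_\delta(F,G)$ is convex if $F$ and $G$ are.

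The first lemma is the gluing argument of \cite{A,AM}.

\begin{lem}\label{glue}
Let $f:M\to\R$ be continuous, $\varepsilon>0$ and $\delta_k=2^{-k-2}\varepsilon$ for $k\geq1$. Let $g_k\leq f$ be convex functions such that the open sets $V_k=\{g_k>f-\delta_k\}$ cover $M$. Then there is a convex $g$ with $f-\varepsilon\leq g\leq f$ which is locally a $C^\infty$ function of finitely many of the $g_k$.
\end{lem}

\begin{proof}
Put $h_k=g_k-\varepsilon+4\delta_k$, $G_1=h_1$ and $G_{k+1}=m_{\delta_k}(G_k,h_{k+1})$. The $G_k$ are convex and increase with $k$, and $h_k\leq G_k\leq f-\varepsilon/2+\sum_j\delta_j\leq f$. On $V_k$ we have, for $j\geq k$,
$$
G_j\geq h_k>f-\varepsilon+3\delta_k,\qquad h_{j+1}\leq f-\varepsilon+2\delta_k,
$$
and so $G_{j+1}=G_j$. Take $g=\lim_jG_j$.
\end{proof}

The next lemma is a relative version of the Greene--Wu smoothing theorem.

\begin{lem}\label{smooth}
Let $\dim M<\infty$, and let $F\in\Cl(M)$ be convex on $M$ and strongly convex on an open set $\Omega$. For every $\delta>0$ there is a convex $G\in\Cl(M)$ which is $C^\infty$ on $\Omega$, equals $F$ off $\Omega$, and satisfies $|G-F|\leq\delta$.
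\end{lem}

\begin{proof}
Choose continuous functions $\mu>0$ on $\Omega$ and $\nu$ on $M$ with $\Hess F\geq2\mu$ a.e.\ on $\Omega$ and $\Hess F\leq\nu$ a.e.\ on $M$. Let $(\theta_i)_{i\geq1}$ be a smooth locally finite partition of unity on $\Omega$, with compact supports contained in charts.

Let $F_i$ be a mollification of $F$ in the $i$-th chart. As the radius of mollification tends to $0$, $F_i\to F$ in $C^1$ on $\operatorname{supp}\theta_i$. In coordinates, the Hessian differs from the matrix of second derivatives by a first order term. Hence the difference between $\Hess F_i$ and the mollification of the matrix $\Hess F$ tends to $0$ uniformly there. We can therefore arrange that, on $\operatorname{supp}\theta_i$,
$$
\mu\leq\Hess F_i\leq\nu+1,\qquad \|\theta_i(F_i-F)\|_{C^1}\leq2^{-i}\delta,\qquad |E_i|\leq2^{-i}\min\{1,\mu\},
$$
where $E_i=(F_i-F)\Hess\theta_i+d\theta_i\otimes d(F_i-F)+d(F_i-F)\otimes d\theta_i$.

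The function $G_k=F+\sum_{i\leq k}\theta_i(F_i-F)$ satisfies
$$
\Hess G_k=\Big(1-\sum_{i\leq k}\theta_i\Big)\Hess F+\sum_{i\leq k}\theta_i\Hess F_i+\sum_{i\leq k}E_i ,
$$
so $0\leq\Hess G_k\leq\nu+2$ a.e.\ on $M$. The $G_k$ converge in $C^1$, and thus their limit $G$ is convex and $\Cl$. On $\Omega$ it equals $\sum_i\theta_iF_i$.
\end{proof}

\section{Regularization on complete manifolds}

In this section $M$ is complete and $K\leq0$. If $\dim M<\infty$, we write $M_-$ for the open set of points at which all sectional curvatures are negative.

\begin{prop}\label{moreau}
Let $f:M\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$. Then $f_\lambda$ is finite, convex and $\Cl$ on $M$ for every $\lambda>0$.
\end{prop}

\begin{proof}
Since $d(\pi x,\pi y)=\inf_{\gamma\in\Gamma}d(x,\gamma y)$, we have $f_\lambda\circ\pi=(f\circ\pi)_\lambda$. So we may assume $M=X$, and then $f_\lambda$ is finite by (H3). Put $c=d^2/2\lambda$. As in \cite{AF}, the convexity of $f_\lambda$ between $x_0$ and $x_1$ follows from that of $f(y)+c(x,y)$ along the geodesic from $(x_0,Jx_0)$ to $(x_1,Jx_1)$. Next,
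$$
c(x',Jx')-c(x,Jx')\leq f_\lambda(x')-f_\lambda(x)\leq c(x',Jx)-c(x,Jx).
$$
Because $c$ is smooth and $J$ is continuous, in a chart both outer terms are $D_1c(x,Jx)(x'-x)+o(\|x'-x\|)$. Hence $df_\lambda(x)=D_1c(x,Jx)$, that is,
\begin{equation}\label{grad}
\nabla f_\lambda(x)=-\lambda^{-1}\exp_x^{-1}(Jx).
\end{equation}
This is locally Lipschitz by (H1) and (H3).
\end{proof}

Negative curvature is known to make neighborhoods of convex sets strictly convex; see \cite{PP,BeH}. We need the analogue for $f_\lambda$.

\begin{lem}\label{strong}
Let $\dim M<\infty$, let $f:M\to\R$ be convex with $\inf f=0$, and let $\varphi$ be smooth with $\varphi',\varphi''>0$ on $[0,\infty)$. Then $\varphi\circ f_\lambda$ is strongly convex on $\Omega=M_-\cap\{f_\lambda>0\}$.
\end{lem}

\begin{proof}
Again assume $M=X$ and put $c=d^2/2\lambda$. Let $x$ be a point where $df_\lambda$ is differentiable, $v\in T_xX$ a unit vector, and $x_\pm=\exp_x(\pm tv)$. Let $p_t$ be the midpoint of $Jx_+$ and $Jx_-$. By (H3), $Jx_\pm=\exp_{p_t}(\pm tw_t)$ with $|w_t|\leq1$, and $p_t\to Jx$ as $t\to0$. Using $p_t$ as a competitor for $f_\lambda(x)$, and the convexity of $f$, we get
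$$
f_\lambda(x_+)+f_\lambda(x_-)-2f_\lambda(x)\geq c(x_+,Jx_+)+c(x_-,Jx_-)-2c(x,p_t).
$$
Dividing by $t^2$ and letting $t\to0$ gives
$$
\Hess f_\lambda(v,v)\geq q(x,v):=\min_{|w|\leq1}\Hess c_{(x,Jx)}\big((v,w),(v,w)\big).
$$
The function $q$ is defined and continuous on the whole unit tangent bundle. By the second variation formula, the quantity being minimized is
$$
\frac1\lambda\int_0^1\big(|Y'|^2-\langle R(Y,\sigma')\sigma',Y\rangle\big),
$$
where $\sigma:[0,1]\to X$ is the geodesic from $x$ to $Jx$ and $Y$ is the Jacobi field with end values $v,w$. The integrand is nonnegative, so $q\geq0$.

If $x\in\Omega$, then $x$ does not minimize $f_\lambda$, so $\sigma'(0)=-\lambda\nabla f_\lambda(x)\neq0$ by \eqref{grad}. If also $df_\lambda(v)=0$, the integrand is positive at $0$, and $q(x,v)>0$. Therefore $\varphi'(f_\lambda)q(x,v)+\varphi''(f_\lambda)df_\lambda(v)^2$ is continuous and positive over $\Omega$. It bounds $\Hess(\varphi\circ f_\lambda)(v,v)$ from below for a.e.\ $x$.
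\end{proof}

\begin{thm}\label{uniform}
Let $f:M\to\R$ be convex and $\varepsilon>0$. There is a convex $g\in\Cl(M)$ with $f-\varepsilon\leq g\leq f$. If $\dim M<\infty$ and $f$ is bounded below, $g$ can be chosen $C^\infty$ on $M_-$.
\end{thm}

\begin{proof}
Take $\delta_k$ as in Lemma \ref{glue}, and $\lambda_k>0$ with $\lambda_kk^2<\delta_k$. Lift $f$ to $X$ and fix $x\in X$. For some $k$ we have $f\leq f(x)+1$ on the closed ball of radius $1/k$ about $x$. Convexity along the complete geodesics through $x$ gives $f(y)\geq f(x)-kd(x,y)$ for all $y$, whence
$$
f_{\lambda_k}(x)\geq f(x)-\lambda_kk^2/2>f(x)-\delta_k/2 .
$$
So Lemma \ref{glue} applies to any convex functions $g_k$ on $M$ with $f_{\lambda_k}-\delta_k/2\leq g_k\leq f_{\lambda_k}$. The choice $g_k=f_{\lambda_k}$ proves the first assertion.

For the second one assume $\inf f=0$. Fix $k$, write $\lambda=\lambda_k$, and let $0<\delta<\min\{1,\delta_k/10\}$. Put $\varphi(t)=t-\delta(1-e^{-t})$. Lemmas \ref{strong} and \ref{smooth} give a convex $G\in\Cl(M)$ which is smooth on $M_-\cap\{f_\lambda>0\}$, vanishes on $\{f_\lambda=0\}$, and satisfies $f_\lambda-2\delta\leq G\leq f_\lambda+\delta$. The function $g_k=m_\delta(G,2\delta)-3\delta$ is constant near $\{f_\lambda=0\}$, hence smooth on $M_-$. It is convex and $\Cl$, and $f_\lambda-5\delta\leq g_k\leq f_\lambda$.
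\end{proof}

On a surface the flat regions can be smoothed too. The reason is that a complete geodesic divides a Cartan--Hadamard surface into two \emph{convex} half-planes.

\begin{thm}\label{surfaces}
If $\dim M=2$, every convex $f:M\to\R$ is a locally uniform limit of $C^\infty$ convex functions on $M$.
\end{thm}

\begin{proof}
We have $\max\{f,c\}\to f$ as $c\downarrow\inf f$, and $f_\lambda\to f$ as $\lambda\downarrow0$, in both cases locally uniformly by Dini's theorem. So we may assume that $f\in\Cl$, $f\geq0$, and $f$ vanishes somewhere. Lift $f$ to $X$ and put $C=\{f=0\}$.

Let $\overline X=X\cup X(\infty)$ be the usual compactification \cite[II.8]{BH}. The unit vector $u_p(\xi)$ at $p\in X$ pointing to $\xi\in\overline X\setminus\{p\}$ depends continuously on $(p,\xi)$. Let $\Lambda\subset X(\infty)$ be the set of accumulation points of a $\Gamma$-orbit. It is compact, possibly empty, and independent of the orbit. An invariant convex function is at most its value at $p$ on each segment $[p,\gamma p]$, hence on each ray from $p$ to a point of $\Lambda$. So it is nonincreasing along such rays, and constant on lines with both ends in $\Lambda$.

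Call a unit vector $\nu\in T_pX$ \emph{admissible} if $\langle\nu,u_p(\xi)\rangle<0$ for all $\xi\in\Lambda$. This is an open condition on $(p,\nu)$. Let $S$ be the open invariant set of points which have an admissible vector.

\medskip
\noindent\emph{Step 1. There is a smooth invariant convex function $H\geq0$, with $\Hess H>0$ on $S$ and $H=0$ off $S$.}

Let $\nu$ be admissible at $p$ and $\sigma(t)=\exp_p(t\nu)$. Take $\tau>0$ so small that $\nu'=\sigma'(-\tau)$ is admissible at $q=\sigma(-\tau)$. Consider the open half-plane $E=\{\exp_qv:\langle v,\nu'\rangle>0\}$ and the convex function $b=d_{X\setminus E}$. On $\overline E$ it equals the signed distance to the line $\partial E$, which is smooth on $X$. So $\psi\circ b$ is smooth and convex. Also $b(p)=\tau$ and $\nabla b(p)=\nu$.

The closure of $E$ in $\overline X$ misses $\Lambda$. Hence only finitely many translates of a given compact set meet $E$, and the sum
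$$
H_\nu=\sum_{\gamma\in\Gamma}\psi\circ b\circ\gamma
$$
is locally finite. It is smooth, invariant and convex, and at $p$ we have $\Hess H_\nu(v,v)\geq\psi''(\tau)\langle v,\nu\rangle^2$.

If $x\in E$ and $\xi\in\Lambda$, then $b$ eventually vanishes on the ray from $x$ to $\xi$, so $\langle\nabla b(x),u_x(\xi)\rangle<0$ by convexity. Thus $E\subset S$, and $H_\nu=0$ off $S$. For two independent admissible vectors $\nu_1,\nu_2$ at $p$, the Hessian of $H_{\nu_1}+H_{\nu_2}$ is positive definite near $p$. Countably many such neighborhoods cover $S$. Adding the corresponding functions, with positive coefficients small enough for convergence in $C^\infty_{\mathrm{loc}}$, gives $H$.

\medskip
\noindent\emph{Step 2. For each $\delta>0$ there is a smooth invariant convex function $G_0$ with $G_0\leq f+3\delta$ on $X$ and $G_0\geq f-\delta$ off $S$.}

Let $p\notin S\cup C$. Then $\nabla f(p)\neq0$, and the compact set $u_p(\Lambda)$ lies in the closed half-circle $\langle\cdot,\nabla f(p)\rangle\leq0$. As $p\notin S$, it contains both ends of this half-circle. So $p$ lies on a line $\ell_p$ with both ends in $\Lambda$, and $d_C$ is constant on $\ell_p$.

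For distinct $x,x'\in\ell_p$, the quadrilateral $x,x',Px',Px$ has right angles at $x$ and $x'$, because $x$ minimizes $d(\cdot,Px)$ on $\ell_p$, and likewise for $x'$. Its other two angles are at least $\pi/2$ by (H2). A quadrilateral with angle sum at least $2\pi$ in a CAT(0) space is flat \cite[II.2.11]{BH}. Hence $\ell_p$ and a line $\ell\subset C$ bound a flat strip of width $d_C(p)$.

Let $E$ be the open half-plane bounded by $\ell$ which contains $p$. By (H2) it misses $C$. So $E$ is a component of $X\setminus C$, and on $E$ the function $d_C=d_\ell$ is smooth. The lines in the strip have the same ends as $\ell_p$, so on the strip $f$ is a function of $d_C$.

Let $\mathcal E$ be the family of components of $X\setminus C$ not contained in $S$. For $E\in\mathcal E$ put $a_E=\sup_{E\setminus S}d_C\in(0,\infty]$. We have shown that $f=\varphi_E(d_C)$ on $E\cap\{d_C\leq a_E\}$, where $\varphi_E\geq0$ is convex and $\varphi_E(0)=0$. Extend $\varphi_E$ by $0$ on $(-\infty,0]$ and, if $a_E<\infty$, by its tangent line at $a_E$ on $[a_E,\infty)$. Convexity along the rays normal to $\partial E$ gives $\varphi_E(d_C)\leq f$ on $E$.

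Convex functions on $\R$ are uniform limits of smooth convex ones \cite{A}. So we can take a smooth convex $\eta_E$ with $\varphi_E-\delta\leq\eta_E\leq\varphi_E$, making the same choice for all translates of $E$. Put $\zeta_E=m_\delta(\eta_E,2\delta)$. This convex function equals $2\delta$ where $\varphi_E\leq\delta$, hence is nondecreasing, and $\varphi_E-\delta\leq\zeta_E\leq\varphi_E+3\delta$.

Define $G_0=\zeta_E(d_C)$ on each $E\in\mathcal E$, and $G_0=2\delta$ elsewhere. Then $G_0$ is constant on the neighborhood $\{f<\delta\}$ of $C$, and smooth and convex on each component of $X\setminus C$. It has all the required properties.

\medskip
\noindent\emph{Step 3.} Regard $f,H,G_0$ as functions on $M$. Apply Lemma \ref{smooth} to $f+\delta H$ and $\Omega=\pi(S)$ to obtain $G$, and set $g=m_\delta(G_0,G-3\delta)$. Off $\Omega$ we have $G=f$, so $G_0-(G-3\delta)\geq2\delta$. Hence $g=G_0$ near $M\setminus\Omega$, and $g$ is smooth and convex on $M$. Finally $f-4\delta\leq g\leq f+\delta H+4\delta$, and $H$ does not depend on $\delta$.
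\end{proof}

\section{Can the regularity be improved in higher dimensions?}

We begin with a source of metrics of nonpositive curvature. Subscripts $s,y,z$ denote partial derivatives.

\begin{lem}\label{twist}
Let $(B,g_B)$ be a finite-dimensional manifold with $K\leq0$, and let $I$ be an interval or a circle. Let $U:B\times I\to(0,\infty)$ be smooth, with $U(\cdot,s)$ convex for every $s$. Then $g_B+U^2ds^2$ has $K\leq0$, and every $C^2$ convex function $F$ for this metric satisfies
\begin{equation}\label{key}
(F_s/U)_s+\langle\nabla U,\nabla F\rangle\geq0,
\end{equation}
where the gradients are taken in $B$.
\end{lem}

\begin{proof}
Let $e=\partial_s/U$, and let $Y,Z$ be vector fields on $B$. The slices $B\times\{s\}$ are totally geodesic, $\nabla_Ye=0$ and $\nabla_{\partial_s}e=-\nabla U$. Hence $R(Y,Z)e=0$ and $R(Y,e)e=-U^{-1}\nabla_Y\nabla U$. Every tangent plane has an orthonormal basis of the form $Y$, $Z+be$, and its curvature is
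$$
\langle R_B(Y,Z)Z,Y\rangle-b^2U^{-1}\Hess_BU(Y,Y)\leq0 .
$$
The left side of \eqref{key} is $U\Hess F(e,e)$.
\end{proof}

Next we need some surfaces with few convex functions. Take a compact connected hyperbolic surface with $k\geq1$ geodesic boundary circles of equal length. They have disjoint collars $-a<z\leq0$ with metric $dz^2+\cosh^2z\,ds^2$. Let $\beta$ be smooth and nonincreasing, equal to $1$ near $-a$, positive for $z<0$ and zero for $z\geq0$. Replace $\cosh z$ by the function $h$ which agrees with it near $-a$ and satisfies $h'=\beta\sinh z$. Then $h>0$ and $h''=\beta'\sinh z+\beta\cosh z\geq0$.

Call the resulting surface $\Sigma_k$. It has $K\leq0$ everywhere and $K=-1$ somewhere. After rescaling $s$, each collar has the metric $dz^2+h(z)^2ds^2$, $s\in\R/L\Z$, where $h$ is smooth on $(-a,\infty)$ and
\begin{equation}\label{h}
h''\geq0,\qquad h'<0\text{ for }z<0,\qquad h=1\text{ for }z\geq0 .
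\end{equation}
Let also $\Pi$ be the half-plane $\{(z,s)\in\R^2:z\leq0\}$ with the metric $dz^2+h(z)^2ds^2$, where now $h(z)=1+\psi(-z)$. This $h$ satisfies \eqref{h} too.

\begin{lem}\label{rigid}
Every $C^2$ convex function $u$ on $\Sigma_k$, and every bounded $C^2$ convex function $u$ on $\Pi$, is constant.
\end{lem}

\begin{proof}
On the collars and on $\Pi$, inequality \eqref{key} reads $u_{ss}+hh'u_z\geq0$.

In a collar, integration in $s$ gives $\int u_z\,ds\leq0$ for $z<0$, hence also for $z=0$. By the divergence theorem $\int_{\Sigma_k}\Delta u\leq0$. Since $\Hess u\geq0$, we get $\Hess u=0$. So $\nabla u$ is parallel, and it vanishes because $K\neq0$ somewhere.

On $\Pi$, the function $u$ is bounded and convex on each geodesic ray $s=\text{const}$, $z\leq0$, so $u_z\geq0$. Then $u_{ss}\geq-hh'u_z\geq0$. Being bounded, $u$ does not depend on $s$, and the same inequality gives $u_z=0$.
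\end{proof}

For $y\in\R$ let us put
$$
t=e^{-y}/4,\qquad A(y)=1+t,\qquad W(y)=m_{1/4}\big(1,\,t+\tfrac12\big).
$$
The function $W$ is smooth, convex and nonincreasing, and $W=1$ for $y\geq0$. So the plane $B=(\R^2,\,dy^2+W(y)^2dz^2)$ has $K\leq0$.

\begin{lem}\label{rho}
The functions $W(y)$ and $\rho(y,z)=A(y)z^2$ are convex on $B$.
\end{lem}

\begin{proof}
The Hessian of a function $u$ on $B$ has entries
$$
u_{yy},\qquad u_{yz}-(W'/W)u_z,\qquad u_{zz}+WW'u_y .
$$
For $u=W$ they are $W''$, $0$ and $W(W')^2$, so $W$ is convex.

Put $\alpha=t/(1+t)=-A'/A=A''/A$ and $\omega=-W'/W$. For $u=\rho$ the entries are
$$
A\alpha z^2,\qquad 2Az(\omega-\alpha),\qquad 2A+WW'A'z^2\geq2A .
$$
It is therefore enough to show that $2(\omega-\alpha)^2\leq\alpha$. If $t\leq1$, then $\alpha\leq\frac12$ and $0\leq\omega\leq t\leq2\alpha$, so $2(\omega-\alpha)^2\leq2\alpha^2\leq\alpha$. If $t\geq1$, then $W=t+\frac12$ and $\frac12\leq\alpha\leq\omega\leq1$, so $2(\omega-\alpha)^2\leq\frac12\leq\alpha$.
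\end{proof}

We can now show that $\Cl$ cannot be replaced by $C^2$ in Theorem \ref{uniform}, and that Theorem \ref{surfaces} fails in every higher dimension.

\begin{thm}\label{three}
Let $n\geq3$.
\begin{enumerate}
\item There is a complete $n$-manifold with $K\leq0$ which has a $1$-Lipschitz convex exhaustion $f$ but no $C^2$ convex exhaustion. Moreover, every $C^2$ convex function $F$ on $\{f<3\}$ satisfies $\max_{\{f\leq2\}}|F-f|\geq1/2$.
\item There is a $1$-Lipschitz convex function $f$ on an $n$-dimensional Cartan--Hadamard manifold such that $F-f$ is unbounded for every $C^2$ convex function $F$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat $n=3$. For larger $n$ one multiplies by a flat torus in (1), or by $\R^{n-3}$ in (2), and restricts $F$ to a slice. We handle both cases together.

In case (1) let $N_0=\Sigma_1$ and $\chi(s)=1/L$. In case (2) let $N_0=\Pi$, and let $\chi\geq0$ be smooth, supported in $(0,1)$, with integral $1$. Let $N$ be the complete surface obtained by attaching to $N_0$ the flat end $\{z>0\}$, with metric $dz^2+ds^2$. Its metric $g_N$ is smooth by \eqref{h}, and has $K\leq0$.

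\medskip
\noindent\emph{The manifold.} Set $w=\psi\circ\rho$. On $M=\R\times N$ define
$$
g_M=\begin{cases}
dy^2+W(y)^2g_N&\text{on }\R\times N_0,\\
dy^2+W(y)^2dz^2+\big(W(y)+\chi(s)w(y,z)\big)^2ds^2&\text{on }\{z>0\}.
\end{cases}
$$
Since $w$ vanishes to infinite order at $z=0$, this metric is smooth. Along $\R\times N_0$ it agrees to infinite order with $dy^2+W^2g_N$. It is complete because $g_M\geq dy^2+g_N$.

A warped product of nonpositively curved manifolds with a convex warping function has $K\leq0$ \cite{BO}, so $K\leq0$ on $\R\times N_0$. On $\{z>0\}$ we have $K\leq0$ by Lemmas \ref{twist} and \ref{rho}. In case (2), $M$ is diffeomorphic to $\R^3$, hence a Cartan--Hadamard manifold. For $y\geq0$ the slice $\{y\}\times N_0$ is totally geodesic and isometric to $N_0$.

\medskip
\noindent\emph{The function.} We claim that $D=\{0\}\times N_0$ is totally convex. First, $N_0$ is totally convex in $N$, being the set of minimizers of the convex function $\psi(z)$, extended by $0$. So a geodesic of $M$ with ends in $D$ is homotopic, with fixed ends, to a geodesic of $\{0\}\times N$ (with the metric $g_N$) which lies in $D$. The latter is also a geodesic of $M$, and the two coincide by (H1).

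By (H2), $f=d(\cdot,D)$ is convex. Clearly
$$
f=|y|\text{ on }\R\times N_0,\qquad 0\leq f\leq|y|+z\text{ on }\{z>0\}.
$$
In case (1) the set $D$ is compact, so $f$ is an exhaustion.

\medskip
\noindent\emph{The obstruction.} Let $F$ be $C^2$ and convex on $M$. In case (2) suppose also that $F-f$ is bounded. Consider the $C^2$ function
$$
\Phi(y,z)=\int\chi(s)F(y,z,s)\,ds,
$$
and fix $y>0$. By Lemma \ref{rigid}, $F$ is constant on $\{y\}\times N_0$. Therefore
\begin{equation}\label{left}
\Phi_z(y,0)=\Phi_{zz}(y,0)=0 .
\end{equation}

Now let $z>0$. Near $(y,z)$ the metric of $B$ is Euclidean, and \eqref{key} holds with $U=1+\chi w$. We integrate it over the circle in case (1), and over $[0,1]$ in case (2). In case (1) the first term integrates to $0$. In case (2) its integral is $F_s(y,z,1)-F_s(y,z,0)$. This is at most $0$, because the half-lines $s\geq1$ and $s\leq0$ are geodesics on which $F$ is bounded and convex. In both cases we obtain $\langle\nabla w,\nabla\Phi\rangle\geq0$. Since $\psi'(\rho)>0$, this means $2Az\Phi_z+A'z^2\Phi_y\geq0$, that is,
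$$
\frac{2\,\Phi_z(y,z)}{z}\geq\frac{t}{1+t}\,\Phi_y(y,z).
$$
Letting $z\downarrow0$ and using \eqref{left}, we conclude that
$$
\Phi_y(y,0)\leq0\qquad\text{for all }y>0 .
$$

But $\Phi(y,0)$ is an average of $F$ over a set on which $f=y$. So $F$ is not an exhaustion in case (1), and in case (2) we contradict the boundedness of $F-f$.

Finally, in case (1) the argument for $0<y<3$ uses $F$ only on $\{f<3\}$, and gives $\Phi(2,0)\leq\Phi(1,0)$. This is impossible if $|F-f|<1/2$ on $\{f\leq2\}$.
\end{proof}

With one more dimension the obstruction can be imposed in several directions at once.

\begin{thm}\label{four}
For every $n\geq4$ there is a complete noncompact $n$-manifold with $K\leq0$ which has a convex exhaustion of class $\Cl$, and on which every $C^2$ convex function is constant.
\end{thm}

\begin{proof}
By taking products with flat tori we may assume $n=4$.

\medskip
\noindent\emph{The manifold.} Let $\kappa\geq0$ be a smooth function on $\R$, supported in $[0,1]$, with integral $1$, and positive and increasing on $(0,\frac12)$. For $x=(x_1,x_2)\in\R^2$ write $z=x_1-1$ and $y=x_2+1$, and define
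$$
r(x)=\int\kappa(\tau)\max\{z-\tau y,0\}\,d\tau,\qquad w_1=\tfrac14\psi(x_1+1),\qquad w_2=\tfrac14\psi\circ r .
$$
The function $r$ is convex, $\sqrt2$-Lipschitz, and positively homogeneous of degree one in $(y,z)$. It is smooth away from $y=z=0$: for $y\neq0$ it is given by a convolution with $\kappa$, and near the remaining points it is linear. Its derivatives grow at most like negative powers of $|(y,z)|$, while $\psi$ is flat at $0$. So $w_2$ is smooth everywhere. It vanishes on the quadrant $\{z\leq0,\,y\geq0\}$, which contains the square $Q=[-1,1]^2$.

Let $w_1,\dots,w_8$ be the functions obtained from $w_1,w_2$ by rotating about $x=0$ through multiples of $\pi/2$. They are smooth, nonnegative and convex, and $|\nabla w_i|\leq\frac12$.

Join the boundary circles of $\Sigma_{16}$ in pairs by eight flat cylinders $[0,1]\times\R/L\Z$, with coordinates $(s,\theta)$. This gives a smooth closed surface $\Sigma$. Let $\chi\geq0$ be smooth, supported in $(0,1)$, with integral $1$. On $M=\R^2\times\Sigma$ take the product metric over $\Sigma_{16}$, and the metric
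$$
dx_1^2+dx_2^2+d\theta^2+U^2ds^2,\qquad U=1+\chi(s)w_i(x),
$$
over the $i$-th cylinder. This metric is smooth and complete, and $K\leq0$ by Lemma \ref{twist}.

\medskip
\noindent\emph{The function.} Let $P:\R^2\to Q$ be the nearest point projection, and view $f=|x-Px|^2$ as a function on $M$. It is a $\Cl$ exhaustion. By the formulae in the proof of Lemma \ref{twist}, its Hessian is the Euclidean one in the variables $x$, plus the term $U\chi\langle\nabla w_i,\nabla f\rangle\,ds^2$ over the $i$-th cylinder.

So $f$ is convex provided $\langle\nabla w_i(x),x-Px\rangle\geq0$ for all $i$ and $x$. For $w_1$ this holds because the first coordinate of $x-Px$ is nonnegative when $x_1\geq-1$. For $w_2$ the inner product is at least $w_2(x)-w_2(Px)=w_2(x)\geq0$. The other cases follow by rotation.

\medskip
\noindent\emph{The obstruction.} Let $F$ be $C^2$ and convex on $M$. By Lemma \ref{rigid}, $F=u(x)$ on $\R^2\times\Sigma_{16}$, where $u$ is $C^2$ and convex on $\R^2$. In particular $F_s=0$ at both ends of each cylinder.

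Over the $i$-th cylinder fix $\theta$ and put $\Phi^i(x)=\int_0^1\chi(s)F(x,s,\theta)\,ds$. Integrating \eqref{key} gives
\begin{equation}\label{cone}
\langle\nabla w_i,\nabla\Phi^i\rangle\geq0\quad\text{on }\R^2 .
\end{equation}
If $w_i(x)=0$, then $\nabla w_i(x)=0$, and \eqref{key} says that $F_{ss}(x,s,\theta)\geq0$. Since $F_s=0$ at both ends, $F(x,s,\theta)=u(x)$. Thus $\Phi^i=u$ on $\{w_i=0\}$.

For $i=1$, \eqref{cone} gives $\partial_1\Phi^1\geq0$ on $\{x_1>-1\}$, so $\partial_1u(-1,x_2)\geq0$. Rotating through $\pi$ we get $\partial_1u(1,x_2)\leq0$. By convexity $\partial_1u=0$ on the strip $|x_1|\leq1$.

Now let $\Phi=\Phi^2$ and fix $y>0$. We have $\Phi_z=0$ for $-2\leq z\leq0$. Since $\Phi$ is $C^2$, it follows that $\Phi_z=o(z)$ as $z\downarrow0$. For $0<z<y/2$ we have $r>0$ and, $\kappa$ being increasing on $(0,\frac12)$,
$$
r_z=\int_0^{z/y}\kappa(\tau)\,d\tau>0,\qquad -r_y=\int_0^{z/y}\tau\kappa(\tau)\,d\tau\geq\frac z{2y}\,r_z .
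$$
If $\Phi_y$ were positive at $z=0$, then \eqref{cone} would give $\Phi_z\geq\frac z{2y}\Phi_y$ for small $z>0$, a contradiction. So $\partial_2u(1,x_2)\leq0$ for $x_2>-1$.

Hence $u$ is bounded above on the ray $\{x_1=1,\,x_2\geq-1\}$, and likewise on its three rotated copies. The convex hull of these four rays is $\R^2$. So $u$ is bounded above, and equals a constant $c$. As $dF=0$ on $\R^2\times\Sigma_{16}$, we have $F\geq c$ on $M$.

To prove $F\leq c$ it is enough to place each point over a cylinder on a geodesic segment with both ends in $\R^2\times\Sigma_{16}$. Take the geodesic with initial velocity $\partial_s/U$, parametrized by arc length $\tau$. While it stays over the cylinder, $\theta$ is constant and
$$
\ddot x=U\chi(s)\dot s^2\,\nabla w_i,\qquad|\dot x|^2+U^2\dot s^2=1 .
$$
As long as $\dot s>0$ we have $|\ddot x|\leq\frac12\chi(s)\dot s$, so $|\dot x|\leq\frac12$ and $U\dot s\geq\frac12$. Thus $\dot s$ remains positive over the cylinder, in both time directions. Since $w_i$ is Lipschitz, $U\leq C(1+|\tau|)$ along the geodesic, and so $\dot s\geq1/(2C(1+|\tau|))$. The geodesic therefore reaches both $s=0$ and $s=1$ in finite time.
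\end{proof}

The following statement sums up the finite-dimensional situation.

\begin{cor}
Let $n\geq2$. The following are equivalent:
\begin{enumerate}
\item On every complete $n$-manifold with $K\leq0$, every convex function is a locally uniform limit of $C^\infty$ convex functions.
\item The same holds with $C^2$ in place of $C^\infty$.
\item $n=2$.
\end{enumerate}
If $K\leq0$ is replaced by $K<0$, then {\rm(1)} holds for every $n$.
\end{cor}

\begin{proof}
The equivalence follows from Theorems \ref{surfaces} and \ref{three}(1). For the last assertion apply Theorem \ref{uniform} to $\max\{f,-j\}$ with $\varepsilon=1/j$.
\end{proof}

\section{Applications to convex bodies}

By a \emph{totally convex body} we mean a closed totally convex set with nonempty interior. In \cite{AF}, closed convex subsets of Cartan--Hadamard manifolds were approximated by $C^1$ convex bodies. Our results give the optimal form of that statement for finite-dimensional manifolds which need not be simply connected.

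\begin{cor}
Let $M$ be complete and finite-dimensional with $K\leq0$, let $C\subset M$ be nonempty, closed and totally convex, and let $\varepsilon>0$. There is a totally convex body $D$ with $C\subset D\subset\{d_C<\varepsilon\}$ whose boundary is of class $\Cl$, and of class $C^\infty$ inside $M_-$.
\end{cor}

\begin{proof}
Take $g$ as in Theorem \ref{uniform} with $d_C-\varepsilon/3\leq g\leq d_C$, and put $D=\{g\leq\varepsilon/2\}$. Since $g$ is convex and $\inf g\leq0$, the value $\varepsilon/2$ is regular.
\end{proof}

\begin{cor}
The manifolds of Theorem \ref{three}(1) are exhausted by compact totally convex bodies with $C^{1,1}$ boundary, but contain no compact totally convex body with $C^2$ boundary.
\end{cor}

\begin{proof}
The first assertion follows from the preceding corollary, applied to the sublevel sets of $f$. Suppose $D$ is a compact totally convex body with $C^2$ boundary, and let $\widetilde D=\pi^{-1}(D)$. By (H2), the outward normal exponential map is a $C^1$ bijection from $\partial\widetilde D\times[0,\infty)$ onto the closure of $X\setminus\widetilde D$. It is nonsingular, since $K\leq0$ and the convexity of $\widetilde D$ rule out focal points. So the gradient of the signed distance to $\partial\widetilde D$ is $C^1$ outside $\widetilde D$ and near its boundary. Then $\psi\circ d_D$ is a $C^2$ convex exhaustion, contrary to Theorem \ref{three}(1).
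\end{proof}

We do not know whether Theorem \ref{four} holds for $n=3$, or whether the metric in Theorem \ref{three}(1) can be real analytic.

\end{document}
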